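# Paciorek–Schervish Models with a Large Enough Nugget Are Exactly Stationary at Almost Every Set of Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2006) proved that their nonstationary correlation functions are positive definite for every choice of local kernel matrices. We ask how far this conclusion can be strengthened. Each such function turns out to be the covariance of a uniformly bounded complex random field, with a bound that depends only on the dimension $p$. In the plane the field is an explicit theta function with squared modulus below 3.28. In general the squared modulus can be kept below $Cp^2\log 2p$. Stationary correlations admit the bound 1. For $p\ge2$, we show that a bound valid for all kernel matrices must exceed 1 for every underlying correlation, and must exceed $p/8$ for the squared exponential.

The best bound determines a critical nugget. At almost every finite set of planar locations, any model in the class with constant variance $\sigma^2$ and nugget at least $2.28\sigma^2$ gives the observations exactly the distribution of some stationary Gaussian model. The constant does not depend on the number of locations $n$, the kernel matrices or the smoothness, whereas general correlation matrices can require a nugget of order $\log n$. The stationary model depends on the locations and need not be isotropic or Matérn.

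**Keywords:** kernel convolution; nugget; stationarity; random features; theta function

## 1 Introduction

A nonstationary covariance is meant to express dependence that a stationary covariance cannot. Consider the usual model for observations at distinct locations $x_1,\dots,x_n\in\mathbb R^p$,

$$Y\sim \mathrm N\big(\mu\mathbf 1,\ \sigma^2K+\eta^2I\big),\tag{1}$$

where $K$ is a correlation matrix and $\eta^2$ is the nugget. Building on Higdon, Swall, and Kern (1999), Paciorek and Schervish (2006) construct $K$ from a stationary correlation and an arbitrary positive definite kernel matrix at each location. Their Theorem 1 states that the result is always valid. In their case study, however, the nonstationary model predicted held-out data little better than a stationary one. This raises the question of how far their class lies from the stationary models.

Earlier work recovers stationarity by moving the locations. Sampson and Guttorp (1992) deform the domain, and Bornn, Shaddick, and Zidek (2012) add dimensions. The general embedding results of Perrin and Meiring (2003) and Perrin and Schlather (2007) require stationarity only on the embedded set. We keep the locations fixed and ask for a stationary process on all of $\mathbb R^p$. At irregular locations this amounts to representing $K$ by bounded random variables, a connection familiar in harmonic analysis (Varopoulos 1967).

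Every $n\times n$ correlation matrix has such a representation with squared modulus $O(\log n)$ (Nemirovski, Roos, and Terlaky 1999; Charikar and Wirth 2004). This order cannot be improved (Alon, Makarychev, Makarychev, and Naor 2006). Since every correlation matrix is a Gram matrix of kernel functions, kernel convolution alone guarantees nothing better. The spectral representations developed for the Paciorek–Schervish class use plane waves with importance weights (Emery and Arroyo 2018; Allard, Benoit, and Obakrim 2025). These weights have no bound that is uniform in the kernel matrices.

Here we construct a representation whose bound depends on neither $n$ nor the kernel matrices, and we give lower bounds for all such representations (Section 2). We then identify the nugget above which (1) is exactly stationary at almost every set of locations (Section 3). We close with limitations and computational consequences (Section 4). Proofs are in the appendices.

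## 2 A bounded representation of the nonstationary class

### 2.1 Review of the class and a measure of its nonstationarity

Let $\Phi$ be the set of continuous isotropic correlation functions that are valid in every dimension. By Schoenberg (1938), these are the functions $R(\tau)=\int e^{-s\tau^2}dH(s)$ with $H$ a probability distribution on $[0,\infty)$. They include the Matérn family. For pairs $t=(x,\Sigma)$ consisting of a location and a kernel matrix, the Paciorek–Schervish correlation is

$$K_R(t,t')=|\Sigma|^{1/4}|\Sigma'|^{1/4}\,|\bar\Sigma|^{-1/2}\,R\Big(\sqrt{(x-x')^T\bar\Sigma^{-1}(x-x')}\Big),\qquad \bar\Sigma=\frac{\Sigma+\Sigma'}2 .$$

We regard $K_R$ as one kernel on the set of all pairs, so that it covers every choice of $\Sigma(\cdot)$. Write $K_*$ for the squared exponential case $R(\tau)=e^{-\tau^2}$. Then

$$K_R(t,t')=\int K_*\big((\sqrt s\,x,\Sigma),(\sqrt s\,x',\Sigma')\big)\,dH(s).\tag{2}$$

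For a real positive definite kernel $K$, let $\beta(K)$ be the infimum of those $b$ for which some complex random field satisfies

$$\mathrm E\,Z(t)\overline{Z(t')}=K(t,t'),\qquad |Z(t)|^2\le b\qquad\text{for all }t,t'.\tag{3}$$

Multiplying $Z$ by a random sign makes its mean zero. Every correlation has $\beta\ge1$. Continuous stationary correlations have $\beta=1$, since Bochner's theorem allows $Z(x)=e^{i\xi\cdot x}$ with $\xi$ random. The same holds for their deformations and dimension expansions.

We use two elementary properties.

**(P1)** $\beta(cK)=c\beta(K)$ for $c>0$, and $\beta(K+K')\le\beta(K)+\beta(K')$. For the second claim, take fields with bounds $b$ and $b'$. Select one with probability proportional to its bound, and divide it by the square root of that probability.

**(P2)** The set $\{K:\beta(K)\le b\}$ is closed under pointwise limits, a finite infimum in (3) is attained, and $\beta(K)$ is the supremum of $\beta$ over finite restrictions of $K$. All three follow from weak compactness of the probability measures on a product of closed discs.

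Put $\beta_p=\beta(K_*)$ in dimension $p$. If $Z$ represents $K_*$ and $S\sim H$ is independent of $Z$, then $Z(\sqrt S\,x,\Sigma)$ represents $K_R$ by (2). Hence $\beta(K_R)\le\beta_p$ for every $R\in\Phi$.

### 2.2 From white noise to a theta function

Let $\psi_t\in L^2(\mathbb R^p)$ be the positive unit vector proportional to $\exp\{-2(u-x)^T\Sigma^{-1}(u-x)\}$. The convolution formula behind the class reads $K_*(t,t')=\langle\psi_t,\psi_{t'}\rangle$. Any noise with white covariance, applied to $\psi_t$, therefore has the right second moments. The difficulty is to keep all the resulting variables bounded.

Gaussian white noise does not do this. A weighted plane wave $\hat\psi_t(\xi)/\sqrt{f(\xi)}$, with $\xi$ drawn from a density $f$, requires $b\ge\int\sup_t|\hat\psi_t|^2$. Over the rotations of a single planar kernel with axis ratio $\kappa$, this integral already equals $\kappa$.

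We use a lattice sum instead. For $p=2$, let

$$B=\frac1{2\sqrt6}\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Let $U$ multiply a function by $\exp(\pi i\,u^TBu)$ and then multiply its Fourier transform by $\exp(\pi i\,\xi^TB^{-1}\xi/2)$. With $y$ and $w$ independent and uniform on $[0,1]^2$, set

$$Z(t)=\sum_{j\in\mathbb Z^2}(U\psi_t)(y+j)\,e^{2\pi i\,j\cdot w}.\tag{4}$$

Since $U\psi_t$ is a complex Gaussian, (4) is a Riemann theta function. It can be large only if an associated lattice of space and frequency shifts $(a,\xi)$ contains a short vector. Stretching the kernel acts in opposite ways on $a$ and $\xi$, so it preserves $a\cdot\xi$. Our choice of $B$ makes $\sqrt6\,a\cdot\xi$ a nonzero integer at every nonzero lattice point. No stretching can then produce a short vector.

In one dimension this is the mechanism behind the Hardy and Littlewood (1914) bound for theta sums at quadratic irrationals. Marklof and Welsh (2021) bound higher-dimensional theta sums for dilations of windows whose shapes lie in a compact set. We need all ellipsoids at once. For general $p$ we borrow the Galois conjugation device used to construct cocompact arithmetic groups (Borel 1963).

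### 2.3 Upper and lower bounds

The first theorem strengthens positive definiteness to bounded representability. It is proved in Appendices 1 and 2.

**Theorem 1.** *For every $R\in\Phi$ we have $\beta(K_R)\le\beta_p$, where*

$$\beta_1\le\frac{4\sqrt2\,\pi}{4\pi-\sqrt5}<1.73,\qquad \beta_2\le\frac{4\pi}{2\pi-\sqrt6}<3.28,\qquad \beta_p\le Cp^2\log 2p,$$

*and $C$ is an absolute constant. The field (4) represents $K_*$ and satisfies the bound stated for $p=2$.*

The second theorem, proved in Appendix 3, limits any further strengthening.

**Theorem 2.** *Let $p\ge2$.*

*(a) $\beta(K_R)>1$ for every $R\in\Phi$.*

*(b) $\beta_p\ge (p+2)^2/(8p)$.*

Thus the full class has no Bochner representation by variables of modulus one, and no bound is free of the dimension. Suitably scaled Matérn correlations converge to the squared exponential as $\nu\to\infty$, so by (P2) their values of $\beta(K_R)$ converge to $\beta_p$.

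## 3 Consequences for spatial modelling

### 3.1 The critical nugget

Call the locations *generic* if $x_2-x_1,\dots,x_n-x_1$ are linearly independent over the rationals. Lebesgue-almost every configuration is generic. The next two theorems are proved in Appendix 4.

**Theorem 3.** *Let $R\in\Phi$, and consider (1) with $K_{ij}=K_R((x_i,\Sigma_i),(x_j,\Sigma_j))$.*

*(a) Suppose that the locations are generic and that $\eta^2/\sigma^2>\beta(K)-1$, as holds whenever $\eta^2/\sigma^2>\beta(K_R)-1$. Then there are $\sigma_0,\eta_0>0$ and a smooth, compactly supported stationary correlation function $R_0$ on $\mathbb R^p$ such that*

$$\sigma^2K+\eta^2I=\sigma_0^2\big(R_0(x_i-x_j)\big)_{ij}+\eta_0^2I.$$

*(b) Suppose that $\eta^2/\sigma^2<\beta(K_R)-1$. Then there are $n$, matrices $\Sigma_1,\dots,\Sigma_n$ and a nonempty open set of configurations for which this identity fails for every continuous stationary correlation $R_0$ and all $\sigma_0,\eta_0\ge0$. It still fails if the locations on the right may be moved arbitrarily into a Euclidean space of any dimension.*

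The critical ratio is therefore exactly $\beta(K_R)-1$. In the plane it lies strictly between 0 and 2.28 for every $R\in\Phi$.

Under the conditions of (a), a test whose null hypothesis contains all stationary Gaussian models has power at most its level, however many independent replicates are observed. If the $n$ locations include a held-out set, the two models also give identical predictive distributions for the held-out observations.

### 3.2 Slowly varying kernel matrices

The ratio 2.28 allows for arbitrary changes in the kernel matrices. Much less is needed when they change little over one correlation range.

**Theorem 4.** *Let $\Sigma(\cdot)$ be continuous and positive definite on a nonempty compact set $D\subset\mathbb R^p$, and let $R\in\Phi$ vanish at infinity. Let $K_h$ be the correlation on $D$ with kernel matrices $h^2\Sigma(x)$. Then $\beta(K_h)\to1$ as $h\to0$.*

For any fixed $\eta^2/\sigma^2>0$ and all sufficiently small $h$, Theorem 3(a) then applies to every generic finite subset of $D$.

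## 4 Discussion

At generic locations, a nugget that is a fixed multiple of the process variance absorbs all the nonstationarity that kernel matrices can produce. For $p\ge2$, some positive multiple is necessary.

The conclusion concerns the full class of stationary covariances. The matching $R_0$ is built from the locations and the nonstationary parameters, and it may oscillate rapidly. A nonstationary model can therefore still be a far more economical description, and it can still outperform a stationary Matérn model. Regular grids are not generic. The regional Colorado estimates of Paciorek and Schervish (2006) have $\eta^2/\sigma^2$ near 0.09 and 0.22, so our uniform bound does not explain their empirical finding.

### 4.1 Computational consequences

Theorem 1 gives a counterpart of random Fourier features (Rahimi and Recht 2007). Given $J$ independent copies of a field satisfying (3), the kernel $J^{-1}\sum_j\mathrm{Re}\,Z_j(t)\overline{Z_j(t')}$ is unbiased, positive semidefinite and of rank at most $2J$. By Hoeffding's inequality, each entry is in error by more than $\epsilon$ with probability at most $2\exp\{-J\epsilon^2/(2b^2)\}$. In the plane we may take $b=3.28$. Each copy then uses five random numbers, $(y,w,S)$, which can be drawn before the kernel matrices are specified.

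### 4.2 Extensions

The representation also yields binary data with the same correlation pattern. Multiply $Z$ by a uniform phase, and draw conditionally independent signs with means $\mathrm{Re}\,Z(t_i)/\sqrt b$. Their correlations are exactly $K_{ij}/(2b)$ for $i\ne j$, at any locations.

Two quantitative questions remain open. Our proof of Theorem 2(a) gives no numerical margin above 1, and we locate the growth of $\beta_p$ only between $p$ and $p^2\log p$.

## 5 Appendix 1: Gaussians and lattice sums

We first collect some standard formulas (see Folland 1989). Write $e(x)=e^{2\pi ix}$, $\langle f,g\rangle=\int f\bar g$ and $\hat f(\xi)=\int f(u)e(-\xi\cdot u)\,du$. For $v=(a,\xi)\in\mathbb R^{2N}$, define

$$T_vf(u)=e\big(\xi\cdot(u-a/2)\big)f(u-a).$$

A *Gaussian* is a unit vector of $L^2(\mathbb R^N)$ of the form $g=T_{v_0}g_0$, where $g_0(u)=c\exp\{\pi i\,u^T(\Omega_1+i\Omega_2)u\}$, the matrices $\Omega_1,\Omega_2$ are real and symmetric, and $\Omega_2>0$. Direct integration gives

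$$\langle g,T_vg\rangle=e^{-\pi q_g(v)/2}e(z_g\cdot v),\qquad q_g(a,\xi)=a^T\Omega_2a+(\xi-\Omega_1a)^T\Omega_2^{-1}(\xi-\Omega_1a),\tag{5}$$

for some $z_g\in\mathbb R^{2N}$. The matrix $G$ of $q_g$ has determinant 1 and satisfies $G^{-1}=\mathsf J^TG\mathsf J$, where $\mathsf J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Hence $G$ and $G^{-1}$ have the same minimum $\lambda(g)$ over $\mathbb Z^{2N}\setminus\{0\}$. Poisson summation gives

$$\vartheta(\alpha):=\sum_{v\in\mathbb Z^{2N}}e^{-\pi\alpha q_g(v)}=\alpha^{-N}\vartheta(1/\alpha).\tag{6}$$

It also shows that the sum over any translate of $\mathbb Z^{2N}$ is at most $\vartheta(\alpha)$.

Let $\varepsilon_j$, $j\in\mathbb Z^N$, be signs that depend only on $j$ modulo an integer $m$. For a Schwartz function $f$, put

$$\mathcal Z_\varepsilon f(y,w)=m^{-N/4}\sum_{j}\varepsilon_jf\Big(\frac{y+j}{\sqrt m}\Big)e(j\cdot w).$$

For $m=1$ and $\varepsilon\equiv1$ this is the Zak transform, which we denote by $\mathcal Z$. If $(y,w)$ is uniform on $[0,1]^{2N}$, integration over $w$ and then $y$ gives

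$$\mathrm E\,\mathcal Z_\varepsilon f\,\overline{\mathcal Z_\varepsilon f'}=\langle f,f'\rangle.\tag{7}$$

Expand $|\mathcal Z_\varepsilon f|^2$ as a sum over pairs $(j,j-k)$, and apply Poisson summation to each residue class of $j$. The result is

$$|\mathcal Z_\varepsilon f(y,w)|^2=\sum_{v=(k,l)\in\mathbb Z^{2N}}c_v\,\langle f,T_{v/\sqrt m}f\rangle\,e(k\cdot w+l\cdot y/m),\tag{8}$$

where

$$c_v=m^{-N}\sum_{j\bmod m}\varepsilon_j\varepsilon_{j-k}\,e\big(l\cdot(j-k/2)/m\big).$$

The coefficient $c_v$ depends only on $v$ modulo $2m$, and $c_v=\pm1$ when $m=1$.

**Lemma 1.** *In each of the following cases there is a linear isometry $U:L^2(\mathbb R^p)\to L^2(\mathbb R^N)$ such that every $U\psi_t$ is a Gaussian with $\lambda(U\psi_t)\ge\lambda$:*

$$(p,N,\lambda)=(1,1,2/\sqrt5),\qquad(2,2,2/\sqrt6),\qquad(p,2p,1/12).$$

*Proof.* For real symmetric matrices $B$ and $E$, let $U_{B,E}$ multiply a function by $e^{\pi iu^TBu}$ and then multiply its Fourier transform by $e^{-\pi i\xi^TE\xi}$. This operator is unitary and maps Gaussians to Gaussians. Conjugating by its two factors in turn gives

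$$U_{B,E}^{-1}T_{(k,l)}U_{B,E}=T_{(a,\xi)},\qquad a=k-El,\quad\xi=l-Ba.$$

The Gaussian $\psi_t$ has $\Omega_1=0$ and $\Omega_2=2\Sigma^{-1}/\pi$. By (5), $g=U_{B,E}\psi_t$ therefore satisfies

$$q_g(k,l)=a^T\Omega_2a+\xi^T\Omega_2^{-1}\xi\ge2|a\cdot\xi|\tag{9}$$

for all real $k,l$. The right side does not depend on $t$. When $E=-B^{-1}/2$, we have

$$-a\cdot\xi=k^TBk-\tfrac14l^TB^{-1}l.$$

For $p=1$, take $B=1/\sqrt5$ and $E=(1-\sqrt5)/2$. Then $-\sqrt5\,a\xi=k^2-kl-l^2$, which is a nonzero integer at every nonzero lattice point.

For $p=2$, take $B$ as in Section 2.2 and $E=-B^{-1}/2$. Then

$$-\sqrt6\,a\cdot\xi=(k_1^2+k_1k_2+k_2^2)-2(l_1^2-l_1l_2+l_2^2).$$

Each form in parentheses is even only when both of its arguments are even. Its nonzero values thus contain an even power of 2. The displayed integer therefore vanishes only at $k=l=0$.

For general $p$, take $B=2^{-5/4}I$ and $E=-B^{-1}/2$, and set

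$$Uf(u_1,u_2)=c\,(U_{B,E}f)(u_1+\sqrt2u_2)\,e^{-\pi|u_1-\sqrt2u_2|^2},\qquad u_1,u_2\in\mathbb R^p,$$

with $c$ chosen to make $U$ an isometry. For $k_1,k_2,l_1,l_2\in\mathbb Z^p$, not all zero, define

$$k_\pm=k_1\pm\sqrt2k_2,\qquad l_\pm=(2l_1\pm\sqrt2l_2)/4,\qquad h_\pm=|k_\pm|^2\mp\sqrt2|l_\pm|^2.$$

The shift $T_{(k,l)}$ acts on the two factors of $Uf$ as $T_{(k_+,l_+)}$ and $T_{(k_-,l_-)}$. By (9),

$$q_{U\psi_t}(k,l)\ge2^{-1/4}|h_+|+|k_-|^2+|l_-|^2\ge(|h_+|+h_-)/\sqrt2 .$$

The numbers $16h_+$ and $16h_-$ are conjugate elements of $\mathbb Z[\sqrt2]$, and $h_->0$. Their product is thus a nonzero integer. It follows that $|h_+|+h_-\ge1/8$, and $1/(8\sqrt2)>1/12$. Q.E.D.

## 6 Appendix 2: Proof of Theorem 1

By (7), the field $Z(t)=\mathcal Z_\varepsilon U\psi_t$ has covariance $K_*$ for any periodic signs. It remains to bound it.

**Lemma 2.** *If $g$ is a Gaussian on $\mathbb R^N$ with $\lambda(g)\ge\lambda>N/(2\pi)$, then*

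$$\sup|\mathcal Zg|^2\le2^{N/2}\vartheta(1)\le\frac{2^{N/2}}{1-N/(2\pi\lambda)}.$$

*Proof.* A shift $T_{v_0}$ only translates $|\mathcal Zg|$, so assume $v_0=0$. Put $f(u)=g(\sqrt2u)$. Then $g(u)g(u')=f(\frac{u+u'}2)f(\frac{u-u'}2)$. Sorting the double sum for $(\mathcal Zg)^2$ by the parity of the sum of its indices gives the classical addition formula

$$(\mathcal Zg(y,w))^2=\sum_{r\in\{0,1\}^N}e(r\cdot w)\,\mathcal Zf(y+r/2,2w)\,\mathcal Zf(r/2,0).$$

When (8) is summed over $r$, only the terms with even $l$ survive. Hence, for all $y$ and $w$,

$$\sum_r|\mathcal Zf(y+r/2,w)|^2\le2^N\sum_{k,l}|\langle f,T_{(k,2l)}f\rangle|=2^{N/2}\sum_v|\langle g,T_{\sqrt2v}g\rangle|=2^{N/2}\vartheta(1).$$

The Cauchy–Schwarz inequality now gives the first bound. Differentiating (6) at $\alpha=1$ gives

$$\tfrac N2\vartheta(1)=\sum_v\pi q_g(v)e^{-\pi q_g(v)}\ge\pi\lambda(\vartheta(1)-1),$$

which is the second. Q.E.D.

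Lemmas 1 and 2 give the stated bounds on $\beta_1$ and $\beta_2$. The general bound follows from the third case of Lemma 1 and the next lemma.

**Lemma 3.** *For every $N\ge2$ there are periodic signs $\varepsilon$ such that $\sup|\mathcal Z_\varepsilon g|^2\le CN^2\log N$ for all Gaussians $g$ on $\mathbb R^N$ with $\lambda(g)\ge1/12$.*

*Proof.* Put $d=2N$, $m=64d$ and $\rho=1-1/d$. Choose the $m^N$ signs independently and uniformly. Norms $\|\cdot\|_M$ refer to this randomness. Call a form $q$, or its matrix $G$, *admissible* if it comes from a Gaussian with $\lambda(g)\ge1/12$. By (5) and (8), it suffices to bound

$$F(G,z)=\sum_{v\in\mathbb Z^d}c_v\,e^{-\pi v^TGv/(2m)}e(z\cdot v)$$

uniformly over admissible $G$ and $z\in\mathbb R^d/\mathbb Z^d$.

*Step 1: moments.* Let $q$ be admissible. By comparing volumes of disjoint balls, at most $(2r+3)^d$ lattice points have $q(v)<(r+1)^2/12$. Thus

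$$\vartheta(\alpha)\le1+\sum_{r\ge1}\big((2r+3)e^{-\pi r^2}\big)^d\le2\qquad(\alpha\ge12d).$$

Suppose that $|a_v|\le e^{-\rho\pi q(v)/(2m)}$, and let $X=\sum c_va_v$. For residues $k,l$ modulo $m$, let $A_{kl}$ be the sum of $a_{(k',l')}e(-k'\cdot l'/(2m))$ over $(k',l')\equiv(k,l)$. Then

$$X=\sum_{j,k\bmod m}P_{jk}\,\varepsilon_j\varepsilon_{j-k},\qquad P_{jk}=m^{-N}\sum_{l\bmod m}A_{kl}\,e(l\cdot j/m).$$

The mean of $X$ is $A_{00}$, and $|A_{00}|\le\vartheta(\rho m/2)\le2$. By Parseval's identity, its variance is at most

$$2\sum|P_{jk}|^2=2m^{-N}\sum|A_{kl}|^2\le2m^{-N}\sum_{u,v\in\mathbb Z^d}|a_v||a_{v+mu}|.$$

We have $q(v)+q(v+mu)=2q(v+mu/2)+m^2q(u)/2$. By (6) and the remark after it, the variance is therefore at most

$$2m^{-N}\vartheta(\rho/m)\,\vartheta(\rho m/4)=2\rho^{-N}\vartheta(m/\rho)\,\vartheta(\rho m/4)\le16.$$

Bonami's (1970) inequality states that $\|X\|_M\le(M-1)\|X\|_2$ for $M\ge2$ when $X$ is a polynomial of degree at most two in independent signs. Hence

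$$\|X\|_M\le5M.\tag{10}$$

*Step 2: reduction to finitely many types.* The covering radius of a lattice in $\mathbb R^d$, multiplied by the length of the shortest nonzero vector of its dual, is at most $d/2$ (Banaszczyk 1993). For admissible $G$, the lattice $\mathbb Z^d$ thus has covering radius at most $2d$ in the norms defined by $G$ and by $G^{-1}$.

Round the columns of $4d^2G^{-1/2}$ to nearest lattice points in the first norm, obtaining an integer matrix $V$. The singular values of $G^{1/2}V$ lie in $[2d^2,6d^2]$. Choose the representative $z$ with $z^TG^{-1}z\le4d^2$. Then

$$4d^4I\le V^TGV\le36d^4I,\qquad|V^Tz|\le12d^3,\qquad1\le|\det V|\le D_0:=(6d^2)^d.$$

Write $V=\gamma\Lambda$, with $\gamma\in GL_d(\mathbb Z)$ and $\Lambda$ in Hermite normal form. This means that $\Lambda$ is an upper triangular integer matrix with positive diagonal and $0\le\Lambda_{ij}<\Lambda_{jj}$ for $i<j$. There are at most $D_0^d$ possible diagonals, each with at most $D_0^d$ completions.

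The *type* of $(G,z)$ records $\Lambda$, the residue of $\gamma$ modulo $2m$, and the entries of $V^TGV$ and $V^Tz$ rounded down to multiples of $\delta=1/(4d^2)$. There are at most $\exp(C_1d^2\log d)$ types. Fix a representative of each, independently of the signs.

*Step 3: the supremum over one type.* Let $(G,z)$ have representative $(G_0,z_0)$, with associated $q_0$, $V_0$ and $\gamma_0$. The matrix $VV_0^{-1}=\gamma\gamma_0^{-1}$ permutes $\mathbb Z^d$ and is congruent to $I$ modulo $2m$. It therefore preserves the coefficients $c_v$. Changing the summation variable gives $F(G,z)=\Psi(\Delta,\zeta)$, where

$$\Psi(\Delta,\zeta)=\sum_vc_v\exp\Big\{-\frac{\pi}{2m}\big(q_0(v)+\tilde v^T\Delta\tilde v\big)\Big\}\,e(z_0\cdot v+\zeta\cdot\tilde v),\qquad\tilde v=V_0^{-1}v.$$

Here $\Delta=V^TGV-V_0^TG_0V_0$ and $\zeta=V^Tz-V_0^Tz_0$ have entries of modulus at most $\delta$.

Now let these $d^2+d$ entries be complex variables of modulus at most 1. Since $|\tilde v|^2\le q_0(v)/(4d^4)$,

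$$|\tilde v^T\Delta\tilde v|\le\frac{q_0(v)}{4d^3},\qquad 2|\zeta\cdot\tilde v|\le\sqrt{\frac{q_0(v)}{d^3}}\le\frac{q_0(v)}{4md}+16 .$$

The factor multiplying $c_v$ is thus at most $e^{16\pi}e^{-\rho\pi q_0(v)/(2m)}$ in modulus. So $\Psi$ is holomorphic on the unit polydisc and continuous on its closure, and (10) gives $\|\Psi(\Delta,\zeta)\|_M\le C_2M$ there. By Cauchy's formula, each Taylor coefficient at the origin satisfies the same bound. Summing the Taylor series on the polydisc of radius $\delta$ gives

$$\Big\|\sup_{\text{one type}}|F|\Big\|_M\le C_2M(1-\delta)^{-(d^2+d)}\le2C_2M.$$

Take $M=C_1d^2\log d$ and sum the $M$th moments over all types. This gives $\|\sup|F|\|_M\le6C_2M$, so some choice of signs satisfies the required bound. Q.E.D.

## 7 Appendix 3: Proof of Theorem 2

A field with an infinitely differentiable covariance has a version with smooth paths, whose derivatives are the mean square derivatives. We use such versions below.

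*Part (a).* Fix $x$ and vary only a $2\times2$ diagonal block of $\Sigma$. Then $K_R$ reduces to its determinant factor in dimension two. Suppose that $\beta(K_R)=1$. By (P2), this factor is the covariance of a field with $|Z(\Sigma)|\le1$. Since $\mathrm E|Z|^2=1$, almost every path has $|Z|\equiv1$.

The field $|\Sigma|^{-1/4}Z$ has covariance proportional to $\int_{\mathbb R^2}e^{-\xi^T\Sigma\xi}e^{-\xi^T\Sigma'\xi}d\xi$. Write

$$\Sigma=\begin{pmatrix}y_0+y_1&y_2\\y_2&y_0-y_1\end{pmatrix},\qquad\Box=\partial_0^2-\partial_1^2-\partial_2^2 .$$

The operator $\Box$ annihilates $e^{-\xi^T\Sigma\xi}$ for every $\xi$. Thus $\Box(|\Sigma|^{-1/4}Z)$ has second moment zero and vanishes almost surely.

Put $|\Sigma|=e^{2\tau}$ and identify the matrices of determinant one with the hyperbolic plane $\mathbb H$ of curvature $-1$. Then $\Box=e^{-2\tau}(\partial_\tau^2+\partial_\tau-\Delta_{\mathbb H})$, and the equation becomes

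$$(\Delta_{\mathbb H}-\partial_\tau^2)Z=-Z/4 .$$

Write $Z=e^{i\varphi}$ locally, and give $\mathbb R\times\mathbb H$ the Lorentzian metric $-d\tau^2+g_{\mathbb H}$. The real and imaginary parts of the equation say that $X=2\nabla\varphi$ has squared length 1 and divergence zero. As a gradient of constant length, $X$ has geodesics as integral curves. The operator $A=\nabla X$ acts on the two-dimensional space $X^\perp$ and has trace zero.

Along one such geodesic, the component $X_{\mathbb H}$ has constant length $k\ge1$. Let $\Pi$ be the orthogonal projection onto the line tangent to $\mathbb H$ and orthogonal to $X_{\mathbb H}$. It is parallel along the geodesic, and the curvature operator in the direction $X$ is $-k^2\Pi$. The Riccati equation for a geodesic vector field therefore reads

$$A'+A^2=k^2\Pi .$$

A traceless operator in two dimensions has scalar square, so taking traces gives $A^2=k^2I/2$. Hence $A'=k^2(\Pi-I/2)$ and $A''=0$. But then

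$$0=(A^2)''=2(A')^2=k^4I/2,$$

a contradiction.

*Part (b).* The claim is trivial for $p=2$, so let $p>2$. Let $Z$ satisfy (3) for $K_*$. Put $Z_0=Z(0,2I)$ and $W=\nabla_xZ(0,2I)$. The covariance of $Z(\cdot,2I)$ is $e^{-|x-x'|^2/2}$, so $\mathrm E|W|^2=p$.

Fix $\theta\in(0,1)$ and an orthogonal projection $P$ of rank two. Set $\Sigma_P=2I-2(1-\theta)P$ and $r^2=(1-\theta)/2$. Let $\gamma$ be the standard Gaussian measure on the range of $P$. For $x$ in that range, convolution of Gaussian densities gives

$$\psi_{(x,2I)}=\theta^{-1/2}\int\psi_{(x+ru,\Sigma_P)}\,d\gamma(u).$$

Since $\psi_t\mapsto Z(t)$ preserves inner products, $Z$ satisfies the same identity almost surely. Evaluating and differentiating it at $x=0$, we obtain

$$\sqrt\theta\,Z_0=\int Z(ru,\Sigma_P)\,d\gamma(u),\qquad\sqrt\theta\,r\,PW=\int u\,Z(ru,\Sigma_P)\,d\gamma(u).$$

Bessel's inequality in $L^2(\gamma)$ now gives

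$$\theta|Z_0|^2+\theta r^2|PW|^2\le b .$$

Almost surely this holds for a countable dense set of projections, and hence for all of them. Choose $P$ so that its range contains the real and imaginary parts of $W$. Taking expectations gives $b\ge\theta\{1+p(1-\theta)/2\}$. The choice $\theta=(p+2)/(2p)$ completes the proof. Q.E.D.

## 8 Appendix 4: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Identify a correlation matrix with its entries above the diagonal. Let $\mathcal C_n$ be the convex hull of the vectors $(\mathrm{Re}\,u_i\bar u_j)_{i<j}$ with $|u_1|=\dots=|u_n|=1$. This set is compact. It contains each coordinate vector and its negative: take $u_j=\pm u_i$, and take the other phases independent and uniform. So 0 is an interior point.

*(a)* Let $\mathcal S$ be the convex set of vectors $(R_0(x_i-x_j))_{i<j}$, where $R_0$ ranges over smooth, compactly supported stationary correlations. Multiplying $\cos(\xi\cdot x)$ by increasingly wide correlations of this kind shows that the closure of $\mathcal S$ contains $(\cos\xi\cdot(x_i-x_j))_{i<j}$ for every $\xi$.

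By Kronecker's theorem and genericity, the vectors $(e^{i\xi\cdot(x_j-x_1)})_{j\ge2}$ are dense in the torus. The closure of $\mathcal S$ therefore contains $\mathcal C_n$. A convex set in finite dimensions contains the interior of its closure, so $\mathcal S$ contains the interior of $\mathcal C_n$.

Let $Z$ represent $K$ with bound $\beta(K)$. Given $Z$, draw $u_1,\dots,u_n$ independently on the unit circle with means $Z_i/\sqrt{\beta(K)}$. Then $\mathrm E\,u_i\bar u_j=K_{ij}/\beta(K)$ for $i\ne j$, so this vector lies in $\mathcal C_n$.

Choose $b$ with $\beta(K)<b<1+\eta^2/\sigma^2$. Then $(K_{ij}/b)_{i<j}$ is interior to $\mathcal C_n$, and hence equals $(R_0(x_i-x_j))_{i<j}$ for some $R_0$ as required. Take $\sigma_0^2=b\sigma^2$ and $\eta_0^2=\eta^2-(b-1)\sigma^2$.

*(b)* Put $b=1+\eta^2/\sigma^2$. By Bochner's theorem and the fact that $0\in\mathcal C_n$, a stationary representation at any locations, in any dimension, forces $(K_{ij}/b)_{i<j}\in\mathcal C_n$.

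By (P2), there are $t_1,\dots,t_k$ on which the restriction of $K_R$ has $\beta>b$. Repeat each point $m$ times, and suppose that the resulting vector of correlations divided by $b$ lies in $\mathcal C_{km}$. Let $u_{ir}$, for $i\le k$ and $r\le m$, be random phases representing it. Conjugating all of them with probability $1/2$ makes their second moments real. The averages $Z_i=\sqrt b\,m^{-1}\sum_ru_{ir}$ then satisfy

$$|Z_i|^2\le b,\qquad\mathrm E\,Z_i\bar Z_j=K_R(t_i,t_j)+\frac{b-1}m\,\delta_{ij}.$$

By (P2), this is impossible for large $m$. For such $m$ the vector lies outside the closed set $\mathcal C_{km}$. By continuity it stays outside when the $km$ locations are perturbed slightly, and the perturbations with distinct locations form a nonempty open set. Q.E.D.

**Proof of Theorem 4.** Let $b(r)$ be the value of $\beta$ for $K_*$ restricted to $\{(rx,\Sigma(x)):x\in D\}$. By (2), (P1) and (P2), for every $s_0>0$,

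$$1\le\beta(K_h)\le\beta_p\,H([0,s_0))+\sup_{r\ge\sqrt{s_0}/h}b(r).$$

Here $\beta_p$ is finite by Theorem 1, and $H(\{0\})=0$ because $R$ vanishes at infinity. It thus suffices to show that $b(r)\to1$ as $r\to\infty$.

Fix $\delta\in(0,1)$ and a real $\chi\in C_c^\infty((0,1)^p)$ with $\int\chi^2=1$ and $\chi^2\le1+\delta$. With $y$ uniform on $[0,1]^p$, set

$$\chi_j(u)=\chi(u/\sqrt r-y-j),\qquad j\in\mathbb Z^p.$$

These functions have disjoint supports, and $\mathrm E\sum_j\chi_j(u)^2=1$. Let $\Sigma_j$ be the value of $\Sigma(\cdot)$ at a point of $D$ nearest to $j/\sqrt r$. Independently draw uniform signs $\varepsilon_j$ and frequencies $\xi_j$ with densities

$$f_j(\xi)=(1-\delta)\,|\hat\psi_{(0,\Sigma_j)}(\xi)|^2+\delta\,c_p(1+|\xi|^2)^{-2p},$$

where $c_p$ is a normalizing constant. Define

$$Z(t)=\sum_j\varepsilon_j\,\widehat{\chi_j\psi_t}(\xi_j)\big/\sqrt{f_j(\xi_j)} .$$

By Plancherel's theorem, its covariance is $\mathrm E\sum_j\langle\chi_j\psi_t,\chi_j\psi_{t'}\rangle=K_*(t,t')$.

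For $t=(rx,\Sigma(x))$, write $\chi_j\psi_t=\chi_j(rx)\psi_{(rx,\Sigma_j)}+g_j$, where

$$g_j=(\chi_j-\chi_j(rx))\psi_t+\chi_j(rx)\big(\psi_t-\psi_{(rx,\Sigma_j)}\big).$$

At most one $j$ has $\chi_j(rx)\ne0$. For that $j$, uniform continuity gives $\Sigma_j-\Sigma(x)\to0$. Moreover, for $r\ge1$ and $1\le|\alpha|\le2p$,

$$\sum_j|\chi_j(u)-\chi_j(rx)|\le C\frac{|u-rx|}{\sqrt r},\qquad\sum_j|\partial^\alpha\chi_j(u)|\le\frac C{\sqrt r}.$$

The matrices $\Sigma(x)$ lie in a compact set of positive definite matrices. Hence $\sum_j\sum_{|\alpha|\le2p}\|\partial^\alpha g_j\|_{L^1}\to0$, uniformly in $x$ and $y$.

Since $f_j(\xi)^{-1/2}\le C_\delta(1+|\xi|^2)^p$, the terms $g_j$ contribute $o(1)$ to $Z(t)$ whatever the frequencies are. The one remaining term has squared modulus at most $(1+\delta)/(1-\delta)$. Letting $r\to\infty$ and then $\delta\to0$ gives $b(r)\to1$. Q.E.D.
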